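\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{float}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}{Example}[section]
\newtheorem{rem}[dfn]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\title{Complexity of Non-Lipschitz Variational Inequalities That Are Strongly Monotone in an Unknown Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
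\maketitle

\begin{abstract}
\noindent We consider variational inequalities on affine sets whose operator is strongly monotone in an unknown inner product, of condition number at most $\kappa$ relative to the working one. We count, uniformly in the dimension, the evaluations needed to reach a fixed small residual, with all constants other than $\kappa$ fixed. For Lipschitz operators, $O(\log^2\kappa)$ evaluations suffice. For bounded $\nu$-H\"older perturbations of the identity, with a sufficiently large H\"older constant and monotonicity constant at most $1/4$, the cost is exponentially larger. Up to logarithms, and even for randomized methods, it equals $\kappa^{(1-\nu)/(1+\nu)}$ if $1/3\le\nu<1$ and is at least $\kappa^{1/2}$ if $\nu<1/3$. In the same setting we determine all moduli of continuity for which the cost is polylogarithmic. If the inner product is known, the cost is polylogarithmic for every H\"older exponent. This last fact follows from a method with dry friction for uniformly continuous problems on bounded product sets that are monotone under unknown weights. Its number of evaluations depends on neither the weights nor the dimension.
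\end{abstract}

\section{Introduction}\label{Sec:Intro}

\noindent Let $H$ be a real Hilbert space, let $C\subseteq H$ be nonempty, closed and convex, and let $F:C\to H$ be continuous. The problem VI$(F,C)$ asks for a point $x\in C$ with
\begin{equation}\label{vi}
\ip{F(x)}{y-x}\ge0,\quad\forall y\in C.
\end{equation}
When $F$ is monotone and Lipschitz continuous, \eqref{vi} can be solved by the extragradient method of Korpelevich \cite{Korpelevich},
\begin{equation}\label{eg}
y_n=P_C(x_n-\lambda F(x_n)),\qquad x_{n+1}=P_C(x_n-\lambda F(y_n)).
\end{equation}

\noindent Much work has gone into removing the Lipschitz hypothesis. In \cite{SI}, Shehu and Iyiola combine inertia, an Armijo search and a projection onto a half-space. They study weak convergence when $C$ is affine and $F$ is monotone and uniformly continuous on bounded sets. Rates for H\"older operators are given in \cite{DangLan,Stonyakin,Chakraborty}. These results suggest that the loss of Lipschitz continuity only worsens the exponent of the accuracy. In all of them, however, monotonicity (or a weakening of it) refers to a pairing that the method knows. The market model used for the experiments in \cite{SI} shows that this is a real restriction.

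\begin{exm}\label{cournot}
Suppose that firm $i$ produces $x_i$ at a convex, continuously differentiable cost $c_i(x_i)$ and sells at the price $\alpha-\beta_i\sum_jx_j$, where $\beta_i>0$. The Nash--Cournot equilibria solve \eqref{vi} on a box, with
$$F_i(x)=\beta_i\Big(x_i+\sum_jx_j\Big)-\alpha+c_i'(x_i).$$
This operator need not be monotone. For two firms with linear costs, $\beta=(1,1/16)$ and $x-y=(1,-4)$, we get $\ip{F(x)-F(y)}{x-y}=-1/4$. On the other hand, we always have
$$\sum_i\beta_i^{-1}(F_i(x)-F_i(y))(x_i-y_i)\ge\|x-y\|^2 .$$
So $F$ is strongly monotone in another inner product. That inner product can be arbitrarily badly conditioned, and a method that only evaluates $F$ is not told what it is.
\end{exm}

\noindent We ask what it costs not to know the inner product. The question is cleanest when, as in \cite{SI}, the set $C=x_0+H_0$ is affine. Replacing $F$ by $P_{H_0}F(x_0+\cdot)$ and $H$ by $H_0$, we can then write \eqref{vi} as the equation $F(x)=0$, in which no inner product appears. We assume that
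\begin{equation}\label{hidden}
\ip{Q(F(x)-F(y))}{x-y}\ge\mu\ip{Q(x-y)}{x-y},\quad\forall x,y\in H,
\end{equation}
for an unknown self-adjoint operator $Q$ with $I\le Q\le\kappa I$. Continuity and the residual $\|F(x)\|$ are measured in the given norm.

Let $\cN(\kappa)$ be the number of evaluations needed, uniformly in the dimension, to reach $\|F(x)\|\le\eps$ when $I-F$ is bounded by $L$ and has modulus of continuity $L\omega$. Fix $\mu\le1/4$, $\eps\le1/25$ and a sufficiently large $L$. Our results are the following.

\begin{itemize}
\item For Lipschitz operators, $\cN(\kappa)=O(\log^2\kappa)$. For $\omega(t)=t^\nu$ with $1/3\le\nu<1$, we have
$$\cN(\kappa)=\kappa^{\frac{1-\nu}{1+\nu}}\quad\text{up to logarithmic factors.}$$
The lower bound holds for all randomized methods, so no inertial term, line search or learned preconditioner can avoid it. For $0<\nu<1/3$ we prove that the exponent lies between $1/2$ and $(1-\nu)/(1+\nu)$ (Theorem~\ref{main}(a)).

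\item For a general concave modulus, $\cN(\kappa)$ is bounded by a power of $\log\kappa$ if and only if $\omega(t)/t$ is bounded by a power of $\log(1/t)$ near zero (Theorem~\ref{main}(b)).

\item If $Q$ is known, a power of $\log\kappa$ suffices for every H\"older exponent (Corollary~\ref{known}). Thus the polynomial cost comes from not knowing $Q$, and not from the conditioning alone.

\item Suppose, as in Example~\ref{cournot}, that $C$ is a bounded product of known factors and that only their weights are unknown. Then $\kappa$ can be removed from the bound entirely, for every modulus of continuity and without strong monotonicity (Theorem~\ref{weights}).
\end{itemize}

\noindent Monotonicity under weights goes back to Rosen \cite{Rosen} and is a standard hypothesis for learning in games (see, for example, \cite{Bravo}). The closest work we know on unknown weights is by Anagnostides, Farina, Sandholm and Zhang \cite{AFSZ}. They use weighted Minty conditions for harmonic games, where the weights are bounded away from zero, and for two-player games. In those results the operator is Lipschitz and the bounds are polynomial in the dimension. Mismatch between known geometries is studied in \cite{Loginov}. We are not aware of an earlier lower bound for non-Lipschitz problems under \eqref{hidden}. Our upper bound for unknown $Q$ is a short adaptation of ideas from \cite{Nemirovski,SolodovSvaiter}. The main contribution is the matching lower bound, together with the separation from the case of known $Q$.

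Section~\ref{Sec:Prelims} fixes the model of computation. Two methods are stated in Section~\ref{Sec:Method} and analysed in Section~\ref{Sec:Convergence}. Section~\ref{Sec:Examples} constructs the worst-case examples and proves the main theorem, and Section~\ref{Sec:Final} lists what remains open.

\section{Preliminaries}\label{Sec:Prelims}

\noindent We write $\ip{x}{y}_Q:=\ip{Qx}{y}$. If $I\le Q\le\kappa I$, then $\|x\|\le\|x\|_Q\le\sqrt\kappa\|x\|$. The normal cone of $C$ at $x$ is denoted by $N_C(x)$.

\begin{dfn}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is \emph{normalized} if $\omega(1)=1$. A mapping $F$ \emph{has modulus} $\omega$ if $\|F(x)-F(y)\|\le\omega(\|x-y\|)$ for all $x,y$ in its domain.
\end{dfn}

\noindent Every uniformly continuous mapping on a convex set has a modulus. The quotient $\omega(t)/t$ is nonincreasing, and a normalized modulus satisfies $\omega(t)\ge\min\{t,1\}$.

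\begin{dfn}\label{class}
Fix a normalized modulus $\omega$ and numbers $L\ge1$ and $\mu,\eps\in(0,1)$.
\begin{itemize}
\item[{\rm(a)}] The class $\cF(\kappa)$ consists of the mappings $F=I-T$ on a real Hilbert space such that $\|T(x)\|\le L$ for all $x$, $T$ has modulus $L\omega$, and \eqref{hidden} holds for some self-adjoint $Q$ with $I\le Q\le\kappa I$.
\item[{\rm(b)}] A \emph{method} chooses each evaluation point, and its output, as a measurable function of a random seed and of the values of $F$ seen so far. It may depend on the space and on $\omega,L,\mu,\eps,\kappa$.
\item[{\rm(c)}] $\cN(\kappa)$ is the least $N$ with the following property. For every $d$ there is a method which, for every $F\in\cF(\kappa)$ on $\R^d$, uses at most $N$ evaluations and returns $x$ with $\|F(x)\|\le\eps$ with probability at least $1/2$.
\end{itemize}
\end{dfn}

\noindent All our upper bounds are deterministic and hold in every Hilbert space. We need some standard facts.

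\begin{lem}\label{basic}
\begin{itemize}
\item[{\rm(a)}] A continuous, strongly monotone mapping $F:H\to H$ has exactly one zero.
\item[{\rm(b)}] Let $\psi$ be convex and continuous, and let $x^+$ minimize $\psi(y)+\|y-x\|^2/(2\eta)$ over $C$. Then, for all $y\in C$,
$$2\eta(\psi(x^+)-\psi(y))\le\|x-y\|^2-\|x^+-y\|^2-\|x^+-x\|^2.$$
\item[{\rm(c)}] Let $S$ be a nonempty compact convex subset of a Euclidean space, let $A$ be continuous and strongly monotone on $S$, and let $\Psi$ be convex and continuous. Then exactly one $g\in S$ satisfies $\ip{A(g)}{g'-g}+\Psi(g')-\Psi(g)\ge0$ for all $g'\in S$.
\item[{\rm(d)}] If $p_j=g_1+\dots+g_j$, then $\sum_{j=1}^n\ip{p_j}{g_j}=\frac12\|p_n\|^2+\frac12\sum_{j=1}^n\|g_j\|^2$.
\end{itemize}
\end{lem}

\noindent For (a) and (b), see \cite{BC}. Existence in (c) follows from Brouwer's theorem applied to the forward-backward map, and uniqueness from strong monotonicity. Part (d) follows by expanding $\|p_n\|^2$.

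\section{Proposed Methods}\label{Sec:Method}

\noindent The first method uses no information on $Q$ except the bound $\kappa$.

\begin{asm}\label{Ass:1}
The mapping $F:H\to H$ satisfies \eqref{hidden} with $\mu>0$ and $I\le Q\le\kappa I$. It has a modulus $\Omega$, enlarged if necessary so that $\Omega(t)\ge\mu t$.
\end{asm}

\begin{algorithm}[H]
\caption{Iterated Extragradient Method}\label{Alg:1}
\begin{algorithmic}[1]
\State Choose $\delta\in(0,1]$ with $\Omega(\delta)\le\eps$, and define $\rho$ by $\rho\,\Omega(\rho)=\mu\delta^2/(4\kappa)$. Put $x_0:=0$,
$$\lambda:=\frac{\rho}{2\Omega(\rho)},\qquad R:=\max\Big\{\delta,\frac{\sqrt\kappa\|F(0)\|}{\mu}\Big\},$$
$$J:=\Big\lceil\log_2\frac R\rho\Big\rceil,\qquad N:=\Big\lceil\frac1{\lambda\mu}\ln\frac{2R^2}{\delta^2}\Big\rceil.$$
\State For $n=0,\dots,N-1$, put $y^0:=x_n$, compute
$$y^{j+1}:=x_n-\lambda F(y^j),\quad j=0,\dots,J,$$
and put $x_{n+1}:=y^{J+1}$.
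\State Return $x_N$.
\end{algorithmic}
\end{algorithm}

\noindent The second method is for the case in which a decomposition of $H$ is known and the weights are not.

\begin{asm}\label{Ass:2}
\begin{itemize}
\item[(a)] $H=H_1\oplus\dots\oplus H_m$ is an orthogonal sum, and $C=C_1\times\dots\times C_m$ has diameter at most $D$, where each $C_i\subseteq H_i$ is nonempty, closed and convex.
\item[(b)] $F=(F_1,\dots,F_m):C\to H$ has modulus $\Omega$ and $\|F\|\le M$ on $C$. Here $D,M>0$.
\item[(c)] There are unknown weights $\pi_i>0$ such that
$$\sum_i\pi_i\ip{F_i(x)-F_i(y)}{x_i-y_i}\ge0,\quad\forall x,y\in C.$$
\end{itemize}
\end{asm}

\noindent The residual of block $i$ is $r_i(x):=\dist(0,F_i(x)+N_{C_i}(x_i))$. It satisfies
\begin{equation}\label{res}
\ip{F_i(x)}{y_i-x_i}\ge-r_i(x)\|y_i-x_i\|,\quad\forall y_i\in C_i.
\end{equation}

\begin{algorithm}[H]
\caption{Projection-Type Method with Increasing Friction}\label{Alg:2}
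\begin{algorithmic}[1]
\State Put $\gamma:=\eps/(7m)$ and choose $\lambda>0$ with $\Omega(\lambda M)\le\gamma$. Put $\sigma:=\min\{\gamma,\gamma^3\lambda/(3MD)\}$ and choose $\eta>0$ with $\Omega(\eta(M+\sqrt m\,\eps))\le\sigma$. Put $N:=\lceil D/(2\eta\sigma)\rceil$. Take $a\in C$ and $k:=1$.
\State Put $\phi:=(7k-5)\gamma$ and $x^0:=a$. For $n=0,\dots,N-1$ and all $i$, compute
$$x_i^{n+1}:=\operatorname*{argmin}_{y\in C_i}\Big\{\ip{F_i(x^n)}{y}+\phi\|y-a_i\|+\frac{\|y-x_i^n\|^2}{2\eta}\Big\}.$$
\State Put $\bar x:=\frac1N\sum_{n=1}^Nx^n$ and $a^+:=P_C(\bar x-\lambda F(\bar x))$.
\State If $k=m$, return $a^+$. Otherwise set $a\leftarrow a^+$, $k\leftarrow k+1$ and go to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{rem}
(a) With $J=1$, the iteration of Algorithm~\ref{Alg:1} would be \eqref{eg}. The inner loop is Nemirovski's fixed-point implementation of the proximal step \cite{Nemirovski}, and the outer step is that of Solodov and Svaiter \cite{SolodovSvaiter}. What matters here is that the two loops can be analysed in different norms.

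(b) The term $\phi\|y-a_i\|$ in Algorithm~\ref{Alg:2} is a dry friction, a device used by Adly and Attouch \cite{AdlyAttouch} to obtain finite convergence of inertial methods. Here it keeps the blocks that are already solved almost at rest. Without it, their discretization errors, multiplied by large weights, would dominate the estimates for the other blocks.\hfill$\Diamond$
\end{rem}

\section{Convergence Analysis}\label{Sec:Convergence}

\begin{thm}\label{upper}
Under Assumption~\ref{Ass:1}, Algorithm~\ref{Alg:1} uses $N(J+1)$ evaluations and returns $x_N$ with $\|F(x_N)\|\le\eps$. Consequently, for $\kappa\ge2$,
\begin{equation}\label{ub}
\cN(\kappa)\le c_1\,\kappa\,\omega(1/\kappa)\log^2\kappa,
\end{equation}
and for $\omega(t)=t^\nu$ with $0<\nu\le1$,
\begin{equation}\label{ubH}
\cN(\kappa)\le c_1\,\kappa^{\frac{1-\nu}{1+\nu}}\log^2\kappa.
\end{equation}
The constant $c_1$ depends only on $\omega,L,\mu,\eps$.
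\end{thm}

\begin{proof}
By Lemma~\ref{basic}(a), applied with $\ip\cdot\cdot_Q$, the mapping $F$ has a zero $x^*$. By \eqref{hidden}, $\|x^*\|_Q\le\|F(0)\|_Q/\mu\le R$. From $\Omega(\rho)\ge\mu\rho$ we get $2\lambda\mu\le1$ and $\rho\le\delta/2$. Concavity gives
\begin{equation}\label{contr}
\lambda\Omega(t)\le\tfrac12\max\{\rho,t\},\quad\forall t\ge0.
\end{equation}
Put $e_n:=\|x_n-x^*\|_Q^2$ and suppose that $e_n\le R^2$. The numbers $d_j:=\|y^{j+1}-y^j\|$ satisfy $d_0\le\lambda\Omega(R)\le R$ and $d_{j+1}\le\lambda\Omega(d_j)$. Hence $d_J\le\rho$ by \eqref{contr}. With $y:=y^J$ we have $x_{n+1}=x_n-\lambda F(y)$, and therefore
\begin{align*}
e_{n+1}&=e_n-2\lambda\ip{F(y)}{y-x^*}_Q-\|x_n-y\|_Q^2+\|x_{n+1}-y\|_Q^2\\
&\le e_n-2\lambda\mu\big(\|y-x^*\|_Q^2+\|x_n-y\|_Q^2\big)+\kappa\rho^2\\
&\le(1-\lambda\mu)e_n+\lambda\mu\,\delta^2/2 .
\end{align*}
In particular $e_{n+1}\le R^2$, so the estimate holds for every $n$. It gives $e_N\le\delta^2$, and hence $\|F(x_N)\|\le\Omega(\delta)\le\eps$.

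For $F\in\cF(\kappa)$ take $\Omega(t)=t+L\omega(t)$ and note that $\|F(0)\|\le L$. Since $\rho\le1$, we have $\rho\ge c/\kappa$ for a constant $c\in(0,1)$. Thus $N(J+1)=O\big((\omega(\rho)/\rho)\log^2\kappa\big)$, and $\omega(\rho)/\rho\le\kappa\,\omega(1/\kappa)/c$. This proves \eqref{ub}. If $\omega(t)=t^\nu$, then $\rho$ is of order $\kappa^{-1/(1+\nu)}$, which proves \eqref{ubH}.
\end{proof}

\noindent For the analysis of Algorithm~\ref{Alg:2} we number the blocks so that $\pi_1\ge\dots\ge\pi_m$. The algorithm does not use this numbering.

\begin{lem}\label{stage}
Let Assumption~\ref{Ass:2} hold. If stage $k$ starts from $a$ with $r_i(a)\le7(k-1)\gamma$ for all $i<k$, then $r_i(a^+)\le7k\gamma$ for all $i\le k$.
\end{lem}

\begin{proof}
Lemma~\ref{basic}(b) with $y=x_i^n$ gives $\|x_i^{n+1}-x_i^n\|\le\eta(\|F_i(x^n)\|+\phi)$. As $\phi\le\eps$, it follows that $\|F(x^{n+1})-F(x^n)\|\le\sigma$. By the same lemma, for every $y\in C$,
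\begin{multline*}
\ip{F_i(x^{n+1})}{x_i^{n+1}-y_i}+\phi\|x_i^{n+1}-a_i\|-\phi\|y_i-a_i\|\\
\le\frac{\|x_i^n-y_i\|^2-\|x_i^{n+1}-y_i\|^2}{2\eta}+\sigma\|x_i^{n+1}-y_i\|.
\end{multline*}
Put $d_i:=\frac1N\sum_{n=1}^N\|x_i^n-a_i\|$, so that $\|\bar x_i-a_i\|\le d_i$ and $\sum_id_i^2\le D^2$. Multiply by $\pi_i$, sum over $i$, apply Assumption~\ref{Ass:2}(c) and average over $n$. Since $D/(2\eta N)\le\sigma$, we obtain
\begin{equation}\label{minty}
\sum_i\pi_i\Big[\ip{F_i(y)}{\bar x_i-y_i}+\phi\big(d_i-\|y_i-a_i\|\big)\Big]\le\sigma\sum_i\pi_i\big(d_i+2\|y_i-a_i\|\big).
\end{equation}

First take $y=a$. By \eqref{res}, the bracket is at least $2\gamma d_i$ for $i<k$. For $i\ge k$ it is at least $(2\gamma-\|F_i(a)\|)d_i$. Since $\sigma\le\gamma$,
\begin{equation}\label{rest}
\gamma\sum_i\pi_id_i\le\sum_{i\ge k}\pi_i\|F_i(a)\|d_i\le\pi_kMD .
\end{equation}

Next fix $i\le k$, and let $y$ be $\bar x$ with block $i$ replaced by $a_i^+$. Put $s:=\|a_i^+-\bar x_i\|$ and note that $s\le\|a^+-\bar x\|\le\lambda M$. The brackets in \eqref{minty} with index other than $i$ are nonnegative, and $\|y_i-a_i\|\le d_i+s$. Dividing by $\pi_i\ge\pi_k$ and using \eqref{rest}, we get
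$$\ip{F_i(y)}{\bar x_i-a_i^+}\le(\phi+2\sigma)s+3\sigma MD/\gamma\le(\phi+2\gamma)s+\gamma^2\lambda .$$
Moreover $\|F(y)-F(\bar x)\|\le\gamma$, and the projection inequality gives $s^2/\lambda\le\ip{F_i(\bar x)}{\bar x_i-a_i^+}$. Thus $u:=s/\lambda$ satisfies $u^2\le(\phi+3\gamma)u+\gamma^2$, so $u\le\phi+4\gamma$. Finally, $(\bar x_i-a_i^+)/\lambda-F_i(\bar x)\in N_{C_i}(a_i^+)$. Hence $r_i(a^+)\le u+\Omega(\lambda M)\le\phi+5\gamma=7k\gamma$.
\end{proof}

\begin{thm}\label{weights}
Under Assumption~\ref{Ass:2}, Algorithm~\ref{Alg:2} returns $x\in C$ with $\max_ir_i(x)\le\eps$ after $m(N+1)$ evaluations. This number depends only on $m,D,M,\Omega,\eps$, and not on the weights or the dimension. If $\Omega(t)\le L(t+t^\nu)$ with $0<\nu\le1$, the parameters can be chosen so that it is bounded by a polynomial in $m,D,M,L,1/\eps$ whose degree depends only on $\nu$.
\end{thm}

\begin{proof}
The hypothesis of Lemma~\ref{stage} is empty for $k=1$, so induction gives the first claim. For the last claim, choose $\lambda$ and $\eta$ using the fact that $\Omega(t)\le s$ at $t=\min\{1,(s/(2L))^{1/\nu}\}$.
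\end{proof}

\begin{cor}\label{known}
Let $\omega(t)=t^\nu$ with $0<\nu\le1$, and fix $L$ and $\eps$. If $F\in\cF(\kappa)$ and $Q$ is given to the method, then a point with $\|F(x)\|\le\eps$ can be found with a number of evaluations polynomial in $\log\kappa$.
\end{cor}

\begin{proof}
Let $m:=1+\lfloor\log_2\kappa\rfloor$, and let $H_i$ be the spectral subspace of $Q$ for $[2^{i-1},2^i)$. We work with the inner product $\ip xy':=\sum_i2^{1-i}\ip{Qx_i}{y_i}$, whose norm satisfies $\|x\|\le\|x\|'\le\sqrt2\|x\|$. Let $C_i$ be the ball of radius $2L$ about $0$ in $H_i$ for this norm. Assumption~\ref{Ass:2} then holds with $\pi_i=2^{i-1}$, $D=M=4L\sqrt m$ and $\Omega(t)=t+\sqrt2Lt^\nu$.

If $\|x_i\|'=2L$, then $\ip{F_i(x)}{x_i}'\ge0$, because $\|T(x)\|'\le\sqrt2L$. Hence $r_i(x)=\|F_i(x)\|'$ for all $x\in C$. Now apply Theorem~\ref{weights} with accuracy $\eps/\sqrt m$.
\end{proof}

\section{Worst-Case Examples}\label{Sec:Examples}

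\noindent We construct a map $T$ such that $I-T$ is strongly monotone in a weighted inner product, while on the subspaces that a method can discover, $T$ imitates a map $f$ without approximate fixed points. A chain with very large weight and very small amplitude keeps the method inside these subspaces. A short cascade of copies of $f$ then raises the amplitude to order one while respecting the modulus of continuity.

Fix an integer $n\ge1$ and a number $\tau>0$. Let $X:=\R^n$, with coordinates $x(1),\dots,x(n)$, and let $X_k$ be the span of the first $k$ coordinate vectors, with $X_0=\{0\}$. The symbol $\Delta$ denotes the difference between the values of a quantity at two inputs.

The first lemma is an explicit finite-dimensional counterpart of the Lipschitz maps without approximate fixed points of Lin and Sternfeld \cite{LinSternfeld}.

\begin{lem}\label{f}
There is a map $f$ from $X$ to its unit ball, with Lipschitz constant $\ell:=24$, with the following property. If $0\le k<n$ and $|x(i)|\le\tau$ for all $i>k$, then
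$$f(x)\in X_{k+1}\quad\text{and}\quad\|x-f(x)\|\ge\tfrac1{12}-\sqrt n\,\tau .$$
\end{lem}

\begin{proof}
Put $x(0):=1$. For $1\le i\le n$ define
$$c_i:=\min\{1,|x(i-1)|\},\qquad t_i:=\Big(\sum_{l\ge i}x(l)^2\Big)^{1/2},\qquad h_i:=(1-t_i)_+,$$
and let $\varphi(x):=(c_ih_i)_{i=1}^n$. The indices with $h_i>0$ form a final segment on which $x$ has norm at most $1$. Hence $\sum_{h_i>0}c_i^2\le2$ and $\|\varphi(x)\|\le\sqrt2$.

For two points $x,x'$ we have $\|\Delta c\|\le\|\Delta x\|$ and $|\Delta h_i|\le\|\Delta x\|$. If $h_i\ge h_i'$, write $c_ih_i-c_i'h_i'=(c_i-c_i')h_i'+c_i(h_i-h_i')$, where the last term vanishes unless $h_i>0$. If $h_i<h_i'$, use the symmetric formula. This gives $\|\Delta\varphi\|\le(1+\sqrt{2+2})\|\Delta x\|=3\|\Delta x\|$.

Let $x\in X_k$ with $k<n$. Clearly $\varphi(x)\in X_{k+1}$. Let $i_0$ be the first index with $t_{i_0}\le1/2$. Either $i_0=1$ or $t_{i_0-1}>1/2$. Since $x(0)=1$ and $x(n)=0$, both cases give $\sum_{i\ge i_0}c_i^2\ge1/4$. Hence $\|\varphi(x)\|\ge1/4$. Restricting to the indices with $h_i>0$, we find $\|x-8\varphi(x)\|\ge2-1=1$.

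Let $S_\tau$ be coordinatewise soft thresholding at level $\tau$. It is nonexpansive, it annihilates coordinates of size at most $\tau$, and $\|x-S_\tau x\|\le\sqrt n\,\tau$. The map $f(x):=\frac23\varphi(12S_\tau x)$ has all the stated properties.
\end{proof}

\noindent We now define the chain. For $g=(g_1,\dots,g_n)\in X^n$ put
$$p_j:=\sum_{i\le j}g_i,\qquad s_j:=\sum_{i>j}\|g_i\|^2,\qquad\Psi(g):=2\tau\sum_jj\,\|g_j\|_1,$$
and let $S:=\{g:\|p_j\|\le1\text{ for all }j\}$. On $S$ we have $\|g_j\|\le2$. Given $w\in X^n$ and $b\in X$ with $\|b\|\le1$, consider the problem of finding $g\in S$ such that
\begin{equation}\label{chain}
\sum_j\Big\langle p_j+\frac{s_j}{24}g_j+b-w_j,\ g_j'-g_j\Big\rangle+\Psi(g')-\Psi(g)\ge0,\quad\forall g'\in S .
\end{equation}
Without $\Psi$ and the cubic term $s_jg_j$, this is a discrete form of the stop operator of hysteresis theory \cite{Brokate}. The cubic term makes the solution $1/3$-H\"older in $w$. Since $s_j$ involves only later indices, this term does not enlarge supports. Put
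$$E_k:=\{w\in X^n:\ w_j\in X_k\text{ for all }j,\text{ and }w_j=0\text{ for }j>k\}.$$

\begin{lem}\label{g}
Problem \eqref{chain} has a unique solution $g=g(w,b)$. With $p:=p_n$, the following hold.
\begin{itemize}
\item[{\rm(a)}] For any two inputs $(w,b)$,
\begin{equation}\label{diss}
\ip{\Delta w}{\Delta g}\ge\tfrac14\|\Delta p\|^2+\tfrac14\|\Delta g\|^2+\tfrac1{192}\|\Delta g\|^4-\|\Delta b\|^2 .
\end{equation}
\item[{\rm(b)}] Let $0\le k<n$ and $b\in X_{k+1}$, and suppose that $|w_j(i)|\le\tau$ whenever $\max\{i,j\}>k$. Then $g\in E_{k+1}$ and $\|p+b\|\le(2n+1)\sqrt n\,\tau$.
\end{itemize}
\end{lem}

\begin{proof}
Let $g,g'\in S$, and put $u:=g-g'$ and $\delta_j:=\|g_j\|^2-\|g_j'\|^2$. Then $\|u_j\|\le4$ and $|\delta_j|\le4\|u_j\|$. Therefore
\begin{align*}
\sum_j\ip{s_jg_j-s_j'g_j'}{u_j}
&=\sum_j\frac{s_j+s_j'}2\|u_j\|^2+\frac12\sum_{j<i}\delta_j\delta_i\\
&\ge\frac14\sum_{j<i}\|u_j\|^2\|u_i\|^2-\frac14\sum_j\delta_j^2\ \ge\ \frac18\|u\|^4-6\|u\|^2 .
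\end{align*}
Together with Lemma~\ref{basic}(d), this yields
\begin{equation}\label{strong}
\sum_j\Big\langle\Delta\Big(p_j+\frac{s_j}{24}g_j\Big),\Delta g_j\Big\rangle\ge\tfrac12\|\Delta p\|^2+\tfrac14\|\Delta g\|^2+\tfrac1{192}\|\Delta g\|^4 .
\end{equation}
So \eqref{chain} has a unique solution, by Lemma~\ref{basic}(c).

(a) Test the inequality for each of two solutions at the other solution, and add. This shows that the left side of \eqref{strong} is at most $\ip{\Delta w}{\Delta g}-\ip{\Delta b}{\Delta p}$. Now use $|\ip{\Delta b}{\Delta p}|\le\|\Delta b\|^2+\frac14\|\Delta p\|^2$.

(b) We use three test points. First, let $g_j^\perp$ be the component of $g_j$ orthogonal to $X_{k+1}$, and take $g':=g-g^\perp\in S$. By \eqref{chain} and Lemma~\ref{basic}(d),
$$0\le-\tfrac12\|g^\perp\|^2+\sum_j(\tau-2j\tau)\|g_j^\perp\|_1 .$$
Hence $g^\perp=0$.

Next put $e:=k+1$. Take $g_j':=g_j$ for $j<e$, $g_e':=\sum_{j\ge e}g_j$, and $g_j':=0$ for $j>e$. Every partial sum of $g'$ is a partial sum of $g$, so $g'\in S$. Also $\Psi(g')-\Psi(g)\le-2\tau\sum_{j>e}\|g_j\|_1$. Dropping the nonpositive terms $-s_j\|g_j\|^2/24$ from \eqref{chain}, we get
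$$0\le-\sum_{j>e}\ip{p_j-p_e}{g_j}+\frac{s_e}{24}\ip{g_e}{p_n-p_e}+\sum_{j>e}\big(\ip{w_j-w_e}{g_j}-2\tau\|g_j\|_1\big).$$
The three terms are at most $-s_e/2$, $s_e/6$ and $0$, respectively. Hence $s_e=0$, and $g\in E_{k+1}$.

Finally, change only $g_n$, so that the last partial sum becomes $-b$. Since $s_n=0$ and all coordinates of $w_n$ have size at most $\tau$, \eqref{chain} gives $\|p+b\|^2\le(2n+1)\tau\|p+b\|_1$. The last claim follows.
\end{proof}

\noindent To assemble the example, take $m\ge1$ and amplitudes $1\ge a_0>a_1>\dots>a_m>0$ with $a_0\ge1/2$. Put
$$K:=4\ell^2n,\qquad\Gamma:=8\ell^2,\qquad\rho:=a_m/\sqrt K,\qquad\Lambda w:=K^{-1}\sum_jw_j .$$
We write the points of the Euclidean space $Z:=X^m\times X^n$ as
$$q=(a_0x_0,\dots,a_{m-1}x_{m-1},\rho w).$$
With each $q$ we associate
$$x_m:=\Lambda w,\qquad b:=f(x_m),\qquad g:=g(w,b),\qquad p:=\sum_jg_j .$$
For $0\le j<m$, let $h_j$ be the projection of $-p$ onto the closed ball with centre $f(x_{j+1})$ and a small radius $\eta>0$. Define
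\begin{align*}
T(q)&:=(a_0h_0,\dots,a_{m-1}h_{m-1},-K\rho g),\\
V_k&:=\{(a_0\Lambda w,\dots,a_{m-1}\Lambda w,\rho w):w\in E_k\},\qquad0\le k\le n.
\end{align*}
The $V_k$ are increasing subspaces of $Z$, and $V_0=\{0\}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{read}
\|\Delta b\|\le\ell\|\Delta x_m\|\le\frac{\|\Delta w\|}{2\sqrt K},\qquad\text{and hence}\qquad\sum_{j=0}^ma_j^2\|\Delta x_j\|^2\le\|\Delta q\|^2 .
\end{equation}

\begin{lem}\label{T}
Suppose that $\omega(t)/t\to\infty$ as $t\to0$. Then $\eta$ and $\tau$ can be chosen so that the following hold.
\begin{itemize}
\item[{\rm(a)}] There is a self-adjoint $Q$ with $I\le Q\le\Gamma^ma_m^{-2}I$ such that $\ip{\Delta T}{\Delta q}_Q\le\frac12\|\Delta q\|_Q^2$.
\item[{\rm(b)}] We have $\|T(q)\|\le2\sum_ja_j+Ka_m$ and, with $t:=\|\Delta q\|$,
\begin{equation}\label{mod}
\|\Delta T\|\le\omega(t)+\Big(\sum_{j=1}^ma_{j-1}^2\|\Delta f(x_j)\|^2\Big)^{1/2}+8K\min\{t,\rho^{2/3}t^{1/3},a_m\}.
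\end{equation}
\item[{\rm(c)}] There is $\zeta>0$ such that, if $0\le k<n$ and $\dist(q,V_k)\le\zeta$, then $T(q)\in V_{k+1}$ and $\|q-T(q)\|>1/25$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $t_0>0$ with $\omega(t)\ge3mt/\rho$ on $[0,t_0]$. Put $\eta:=\min\{10^{-3},\omega(t_0)/(2m)\}$, so that
\begin{equation}\label{eta}
m\min\{2\eta,3t/\rho\}\le\omega(t),\quad\forall t\ge0 .
\end{equation}
Then choose $\tau$ with $(2n+1)\sqrt n\,\tau\le\eta/2$. The projection onto a ball of fixed radius is nonexpansive both in the projected point and in the centre. Hence
\begin{equation}\label{h}
\|\Delta h_j\|\le\|\Delta f(x_{j+1})\|+\min\{2\eta,\|\Delta p\|\}.
\end{equation}

(a) Define $Q$ by
$$\|q\|_Q^2:=a_0^2\Big(\sum_{j<m}\Gamma^j\|x_j\|^2+\Gamma^m\|w\|^2/K\Big).$$
Its eigenvalues are $\Gamma^ja_0^2/a_j^2$ for $0\le j\le m$, and they lie in $[1,\Gamma^ma_m^{-2}]$. By \eqref{h},
$$\ip{\Delta h_j}{\Delta x_j}\le\tfrac14\|\Delta x_j\|^2+\|\Delta h_j\|^2\le\tfrac14\|\Delta x_j\|^2+\tfrac\Gamma4\|\Delta x_{j+1}\|^2+2\|\Delta p\|^2 .$$
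Since $2\sum_{j<m}\Gamma^j\le\Gamma^m/4$, the terms in $\Delta p$ are absorbed by \eqref{diss}, and
\begin{align*}
a_0^{-2}\ip{\Delta T}{\Delta q}_Q&=\sum_{j<m}\Gamma^j\ip{\Delta h_j}{\Delta x_j}-\Gamma^m\ip{\Delta g}{\Delta w}\\
&\le\frac12\sum_{j<m}\Gamma^j\|\Delta x_j\|^2+\Gamma^m\Big(\tfrac14\|\Delta x_m\|^2+\|\Delta b\|^2\Big).
\end{align*}
By \eqref{read}, the last parenthesis is at most $\|\Delta w\|^2/(2K)$.

(b) We have $\|h_j\|\le2$ and $\|g\|\le2\sqrt n\le\sqrt K/2$. This gives the bound on $\|T\|$, and also $K\rho\|\Delta g\|\le Ka_m$. Put $W:=\|\Delta w\|\le t/\rho$ and $G:=\|\Delta g\|$. By \eqref{diss} and \eqref{read},
$$\tfrac14\|\Delta p\|^2+\tfrac14G^2+\tfrac1{192}G^4\le WG+\min\{W^2,4\}.$$
It follows that $G\le5W$ and $\|\Delta p\|\le3W$. If $W\ge1$ and $G\ge4$, the right side is at most $2WG$, so $G^3\le384W$. In all cases $G\le8\min\{W,W^{1/3}\}$. Combining these estimates with \eqref{eta} and \eqref{h} gives \eqref{mod}.

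(c) Put $\zeta:=\min\{\rho\tau,a_m\eta/(4\ell)\}$, and let $\dist(q,V_k)\le\zeta$. Then $|w_j(i)|\le\tau$ whenever $\max\{i,j\}>k$, and so $|x_m(i)|\le n\tau/K\le\tau$ for $i>k$. Lemmas~\ref{f} and~\ref{g} give
$$b\in X_{k+1},\qquad g\in E_{k+1},\qquad\|p+b\|\le\eta/2.$$
At a point of $V_k$ the vectors $x_0,\dots,x_m$ coincide. Hence, by \eqref{read}, at $q$ we have $\|x_j-x_m\|\le2\zeta/a_m\le\eta/(2\ell)$ for all $j$. Therefore $\|p+f(x_{j+1})\|\le\eta$, which means that $h_j=-p=\Lambda(-Kg)$ for every $j$. Thus $T(q)\in V_{k+1}$. Finally,
$$\|q-T(q)\|\ge a_0\|x_0+p\|\ge\tfrac12\big(\|x_m-f(x_m)\|-\eta\big)\ge\tfrac12\big(\tfrac1{12}-2\eta\big)>\tfrac1{25}.\qedhere$$
\end{proof}

\noindent We hide the subspaces $V_k$ by a random rotation, following the approach to lower bounds in \cite{NY,WS,CDHS}. In our case the value $T(q)$ does depend on the undiscovered coordinates of $q$, and only the subspace containing it is controlled. We therefore give the argument in full.

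\begin{lem}\label{rot}
Suppose that the map $T$ of Lemma~\ref{T} is bounded by $B\ge1$ and has modulus $B\omega$, and that $\Gamma^ma_m^{-2}\le\kappa$. If $L\ge2B$, $\mu\le1/4$ and $\eps\le1/25$, then $\cN(\kappa)\ge n$.
\end{lem}

\begin{proof}
Put $R:=4B\sqrt\kappa$ and $\chi(z):=\min\{1,(2-\|z\|/R)_+\}$. For a linear isometry $U:Z\to\R^d$ define
$$F_U(z):=z-\chi(z)\,UT(U^*z),\qquad Q_U:=UQU^*+I-UU^*.$$
Then $I\le Q_U\le\kappa I$. Since $|\Delta\chi|\le\min\{1,\|\Delta z\|/R\}$, the map $I-F_U$ is bounded by $B$ and has modulus $2B\omega$. By Lemma~\ref{T}(a),
$$\ip{\Delta F_U}{\Delta z}_{Q_U}\ge\Big(1-\frac12-\frac{B\sqrt\kappa}R\Big)\|\Delta z\|_{Q_U}^2=\frac14\|\Delta z\|_{Q_U}^2 .$$
Hence $F_U\in\cF(\kappa)$.

Let $U$ be uniformly distributed. Consider a method with $n-1$ evaluations, and fix its seed. We first run it with modified answers: the answer at its point $z_k$, $k=0,\dots,n-2$, is
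$$z_k-\chi(z_k)\,UP_{V_{k+1}}T(U^*z_k).$$
Call the output $z_{n-1}$. In this run $z_k$ is determined by
$$\mathcal I_k:=(U|_{V_k},\,U^*z_0,\dots,U^*z_{k-1}),$$
and so is the subspace $Y_k:=UV_k+\spn\{z_0,\dots,z_{k-1}\}$.

Given $\mathcal I_k$, the law of $U$ is invariant under $U\mapsto OU$ for all orthogonal $O$ that fix $Y_k$ pointwise. This is clear for $k=0$. To pass from $k$ to $k+1$, condition first on $U^*z_k$, which is unchanged by those $O$ that also fix $z_k$. Then condition on $U|_{V_{k+1}}$. This quantity is equivariant, so invariance persists under the stabilizer of its value.

Let $e_k$ be the normalized component of $z_k$ orthogonal to $Y_k$, with $e_k:=0$ if $z_k\in Y_k$. The nonzero $e_k$ are orthonormal, and by induction $z_k\in UV_k+\spn\{e_0,\dots,e_k\}$. Put $s:=\dim Z$. By the invariance, $\mathbb E(\|U^*e\|^2\mid\mathcal I_k)$ is the same for all unit vectors $e\in Y_k^\perp$. Its sum over an orthonormal basis of $Y_k^\perp$ is at most $s$. Hence $\xi:=(\sum_{k<n}\|U^*e_k\|^2)^{1/2}$ satisfies
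$$\mathbb E\,\xi^2\le\frac{ns}{d-s-n}.$$
Choose $d$, independently of the method, so large that $\xi\le\min\{1/2,\zeta/(4R)\}$ with probability at least $3/4$. Assume that this event occurs.

If $\|z_k\|>2R$, then $\chi(z_k)=0$ and the modified answer is the true one. If $\|z_k\|\le2R$, write $z_k=Uv+e$ with $v\in V_k$ and $e\in\spn\{e_0,\dots,e_k\}$. Then $\|U^*e\|\le\xi\|e\|$ and $2R\ge\|(I-UU^*)e\|\ge\|e\|/2$. Thus $\|U^*z_k-v\|\le\zeta$, and by Lemma~\ref{T}(c) the modified answer is again the true one. So the true run coincides with the modified run.

Let $z:=z_{n-1}$. If $\|z\|\le R$, then $\|F_U(z)\|\ge\|U^*z-T(U^*z)\|>1/25$ by Lemma~\ref{T}(c). Otherwise $\|F_U(z)\|\ge R-B>1$. Averaging over the seed, we find an isometry $U$ for which the method succeeds with probability at most $1/4$.
\end{proof}

\begin{thm}\label{main}
For every normalized modulus $\omega$ there is $L_0$ such that the following hold for all fixed $L\ge L_0$, $0<\mu\le1/4$ and $0<\eps\le1/25$.
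\begin{itemize}
\item[{\rm(a)}] Let $\omega(t)=t^\nu$ with $0<\nu<1$, and put $\theta:=(1-\nu)/(1+\nu)$. There are constants $c_0,c_1>0$ such that, for all large $\kappa$,
$$c_0\,\frac{\kappa^{\min\{\theta,1/2\}}}{\log^5\kappa}\le\cN(\kappa)\le c_1\,\kappa^{\theta}\log^2\kappa .$$
In particular, $\cN(\kappa)=\kappa^{\theta+o(1)}$ for $1/3\le\nu<1$.
\item[{\rm(b)}] $\cN(\kappa)\le(\log\kappa)^{O(1)}$ as $\kappa\to\infty$ if and only if $\omega(t)\le t(\log(1/t))^{O(1)}$ as $t\to0$.
\end{itemize}
\end{thm}

\begin{proof}
(a) The upper bound is \eqref{ubH}. For the lower bound, first let $1/3\le\nu<1$, so that $\theta\le1/2$. Put
$$A:=\Gamma(\log_2\kappa)^{\ln\Gamma/\ln(1/\nu)},$$
and let $n$ be the largest integer with $K=4\ell^2n\le(\kappa/A)^\theta$. We have $\ln(1/\nu)=\ln\frac{1+\theta}{1-\theta}\ge2\theta$ and $\ln\Gamma<10$. Hence $A^\theta\le\Gamma(\log_2\kappa)^5$, and $n\ge c_0\kappa^\theta/\log^5\kappa$ for large $\kappa$.

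Put $a:=K^{-1/(2\theta)}<1/2$. Let $m$ be the least integer with $a^{\nu^m}\ge1/2$, and set $a_j:=a^{\nu^{m-j}}$. Minimality gives $\nu^{-(m-1)}<\log_2(1/a)\le\log_2\kappa$. Thus $\Gamma^m\le A$ and
$$\Gamma^ma_m^{-2}\le AK^{1/\theta}\le\kappa.$$

It remains to bound $T$ and its H\"older constant in terms of $\nu$ alone. For $j\ge1$ we have $a_{j-1}=a_j^\nu$ and $a_j<1/2$, so $a_j/a_{j-1}\le2^{\nu-1}$. Also $Ka_m\le1$, because $\theta\le1/2$. By Lemma~\ref{T}(b), $T$ is bounded by a constant depending only on $\nu$. By \eqref{read} and $\|f\|\le1$, the middle term of \eqref{mod} is at most
$$\ell\sum_{j=1}^m\min\{a_j^\nu,\ t\,a_j^{\nu-1}\}\le\ell\sum_{a_j\le t}a_j^\nu+\ell t\sum_{a_j>t}a_j^{\nu-1}\le c(\nu)\,t^\nu,$$
since both sums are dominated by geometric series. Finally $\rho=K^{-1/(1-\nu)}$, so the last term of \eqref{mod} is at most
$$8K\rho\min\{t/\rho,(t/\rho)^{1/3}\}\le8K\rho\,(t/\rho)^\nu=8t^\nu .$$
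Lemma~\ref{rot} now gives $\cN(\kappa)\ge n$.

If $\nu<1/3$, use the examples built for the exponent $1/3$. They are bounded and $1/3$-H\"older with absolute constants, hence $\nu$-H\"older with an absolute constant.

(b) Sufficiency follows from \eqref{ub}. For necessity we may assume that $\omega(t)/t\to\infty$ as $t\to0$. For large $m$, take
$$a_j:=2^{-j},\qquad n:=\Big\lfloor\frac{2^m\omega(2^{-m})}{4\ell^2}\Big\rfloor .$$
Then $\Gamma^ma_m^{-2}=(4\Gamma)^m\le2^{15m}$. Moreover $Ka_m\le\omega(a_m)\le1$, and so $K\min\{t,a_m\}\le\omega(t)$ by concavity. By \eqref{read}, the middle term of \eqref{mod} is at most $\min\{2\ell t,4\}\le2\ell\,\omega(t)$. Hence Lemma~\ref{rot} applies with an absolute constant $B$, and
$$\cN(2^{15m})\ge\Big\lfloor\frac{2^m\omega(2^{-m})}{4\ell^2}\Big\rfloor .$$
If the left side is $m^{O(1)}$, then so is $2^m\omega(2^{-m})$. Since $\omega(t)/t$ is nonincreasing, the claim follows.
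\end{proof}

\begin{rem}
In the examples of part (a), $Q_U$ has only $m+1=O(\log\log\kappa)$ eigenspaces. If these were revealed, Theorem~\ref{weights}, applied on a product of balls as in Corollary~\ref{known}, would solve the same examples with $(\log\log\kappa)^{O(1)}$ evaluations.\hfill$\Diamond$
\end{rem}

\section{Final Remarks}\label{Sec:Final}

\noindent For the strongly monotone problems of Definition~\ref{class}, one can weaken Lipschitz continuity to H\"older continuity, or give up knowledge of the inner product, and still pay only a power of $\log\kappa$. If both are given up, a power of $\kappa$ is unavoidable in high dimension, in the parameter range of Theorem~\ref{main}.

We have found that power for $1/3\le\nu<1$. For $\nu<1/3$ our bounds do not match. The restriction comes from the cubic term in \eqref{chain}, and we do not know whether the exponent $1/2$ can be attained by a better method. We have also not determined the logarithmic factors, the least dimension in which the lower bound holds, or the best degree of the polynomial in Theorem~\ref{weights}.

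\end{document}
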